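# Worst-case limits of transform–filter–invert methods with applications to low-rank magnetic resonance image denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rician noise in magnetic resonance (MR) images is often removed by transforming each pixel, applying a low-rank filter, and transforming back. We determine how accurate this can be for a nonnegative $m\times n$ matrix of rank at most $r$, with $m\le n$ and known noise level $\delta$. The forward transform is arbitrary and the inverse is any nondecreasing map, both chosen before the data are seen. The filter is any affine map of the columns, and it may depend on the noisy and even on the clean data.

Suppose that the intensities are unrestricted, $m^\alpha\le r\le m^{1-\alpha}$ and $n\ge C_\alpha m\log^2m$. Then the best worst-case mean squared error of these methods has order $\delta^2/\log m$. The minimax error over all estimators has order $\delta^2\sqrt{r/m}$, and a convex model attains it. For bounded intensities, $r\le m^{1/2-\alpha}$ and $n\ge C_\alpha m$, the best three-step error has order $\delta^2r/\sqrt m$. Finally, a fixed Lipschitz, asymptotically linear transform with its exact unbiased inverse is inconsistent under every singular value shrinkage rule, on explicit square matrices whose rank is an arbitrarily small power of their size.

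Keywords: MR images, Rician noise, variance-stabilizing transformation, nonlocal low-rank regularization, minimax risk

## 1. Introduction

An MR magnitude image is the modulus of a complex signal observed in Gaussian noise. The resulting Rician noise depends on the signal, and it raises dark regions to a positive noise floor. Denoisers designed for additive noise therefore need to be adapted.

The most common adaptation works pixel by pixel. Nowak [1] filtered squared magnitudes. Foi [2] constructed variance-stabilizing transformations (VSTs) and their exact unbiased inverses. These have been combined with collaborative filtering [3, 4], tensor decompositions [5, 6] and optimal singular value shrinkage [7]. Principal component denoising [8] can likewise be followed by a pointwise bias correction.

Other methods keep the noise model inside the optimization [9–11] or iterate the bias correction [12]. Lu *et al* [13] combined the Rician likelihood with a nonlocal low-rank regularization (NLRR) of matrices of similar patches. They argued that carrying out the transforms and the denoising one after another is inherently limiting, and they supported this view by experiments. This raises a basic question. Is the loss really inherent, or could a better transform, filter or inverse remove it?

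To our knowledge, existing theory does not answer this question. Under additive Gaussian noise, singular value thresholding has worst-case error of order $\delta^2r/m$ [14], and oracle bounds for non-convex shrinkage are given in [15]. Feldman [16] studied entrywise transforms of spiked matrices of fixed rank. Mergny *et al* [17] treated rank one for channels with zero Fisher information at the origin, where entries of size $m^{-1/4}$ are critical for magnitude data. In these regimes a suitable transform followed by a spectral method performs well. Ganti *et al* [18] observed that an entrywise nonlinearity can increase the effective rank. That observation gives no lower bound, since the filter and the inverse could compensate for the distortion.

We prove that the loss is inherent for a class of *transform–filter–invert* (TFI) methods containing all singular value shrinkage rules. Our contributions are as follows.

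- For unrestricted intensities, $m^\alpha\le r\le m^{1-\alpha}$ and $n\ge C_\alpha m\log^2m$, the optimal worst-case TFI error has order $\delta^2/\log m$ (theorem 11). This is the main result. No regularity or moment condition is imposed on the forward transform.
- For bounded intensities, $r\le m^{1/2-\alpha}$ and $n\ge C_\alpha m$, the optimal TFI error has order $\delta^2r/\sqrt m$. Squaring the magnitudes attains it (theorem 12).
- For all $r\le m\le n$, the minimax error has order $\delta^2\sqrt{r/m}$ and is attained by a convex model based on the calibrated loss used in [18]. We also bound the error of this model for overlapping groups selected from the noisy image (theorem 4).
- A fixed Lipschitz, asymptotically linear VST with its exact unbiased inverse is inconsistent under every singular value shrinkage rule, on square matrices of rank at most $km^{1/k}$ for any fixed $k\ge2$ (theorem 13).

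Section 2 defines TFI methods, and section 3 analyses the convex model. Section 4 proves the sharp TFI rates, section 5 treats fixed VSTs, and section 6 concludes.

## 2. Background

Dividing the data by $\delta$, we assume from now on that $\delta=1$. All mean squared errors scale by $\delta^2$. The letters $c,C$ denote positive absolute constants, and a subscript $\alpha$ allows dependence on $\alpha$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Scalar functions act entrywise.

### 2.1. Rician noise in MRI

A pixel of intensity $v\ge0$ is observed as
$$y=\sqrt{(v+\eta_1)^2+\eta_2^2},$$
where $\eta_1,\eta_2$ are independent standard normal variables. Different pixels have independent noise. Let $P_v$ be the law of $y$ and $P_v^\nu$ its $\nu$-fold product. For a vector $x$, let $P_x=\bigotimes_pP_{x_p}$.

**Lemma 1.** *For $u,v\ge0$, the following hold.*

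(a) $d_{\rm TV}(P_u,P_v)\le|u-v|/2$.

(b) $d_{\rm TV}(P_u^\nu,P_0^\nu)\le\sqrt{\nu/8}\,u^2$.

(c) *If $\phi$ is 1-Lipschitz and $y\sim P_v$, then $\phi(y)-\mathbb E\phi(y)$ is, on an enlarged probability space, the average of two standard normal variables.*

**Proof.** (a) Apply Pinsker's inequality before taking the modulus.

(b) The density of $P_u$ relative to $P_0$ is the angular average of $e^{u\eta_1-u^2/2}$. Its second moment is $\pi^{-1}\int_0^\pi e^{u^2\cos\vartheta}d\vartheta\le e^{u^4/4}$. Hence the Kullback–Leibler divergence is at most $u^4/4$, and Pinsker's inequality applies.

(c) Realize $(\eta_1,\eta_2)$ as a planar Brownian motion $W$ at time 1. The Clark–Ocone formula gives $\phi(y)-\mathbb E\phi(y)=\int_0^1H_t\cdot dW_t$ with $|H_t|\le1$. Add and subtract $\int_0^1(1-|H_t|^2)^{1/2}dW_t'$, where $W'$ is an independent Brownian motion. Both results are standard normal by Lévy's characterization. □

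Let $\Xi$ be an $m\times n$ matrix of independent variables of the form in (c). Gordon's bound for Gaussian matrices and the Gaussian Poincaré inequality [19, 20] give
$$\mathbb E\|\Xi\|\le\sqrt m+\sqrt n,\qquad \operatorname{Var}\|\Xi\|\le1.\tag{1}$$

### 2.2. Transform–filter–invert methods

Let $1\le r\le m\le n$ and $1\le M\le\infty$. Let $\mathcal X(r,M)$ be the set of real $m\times n$ matrices of rank at most $r$ with entries between $0$ and $M$. The columns represent $n$ similar patches of $m$ pixels. Let $Y$ be the Rician observation of $X\in\mathcal X(r,M)$.

**Definition 2.** A TFI method has the form
$$\hat X=\psi\big(L\,\phi(Y)+b\mathbf 1^{\rm T}\big).$$
Here $\phi:[0,\infty)\to\mathbb R$ is Borel measurable and $\psi:\mathbb R\to\mathbb R$ is nondecreasing. Both may depend on $m,n,r,M$, but not on the data. The matrix $L\in\mathbb R^{m\times m}$ and the vector $b\in\mathbb R^m$ are arbitrary measurable functions of $(Y,X)$.

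If $\phi(Y)=U\Sigma V^{\rm T}$, then changing the nonzero singular values to $\Sigma'$ corresponds to $L=U\Sigma'\Sigma^+U^{\rm T}$. Thus the class contains hard and soft thresholding, weighted nuclear norm and log-det shrinkage, and oracle shrinkage. It also allows centring, row whitening and Wiener filtering with a learned covariance. It does not contain coefficientwise thresholding in a transform domain, as in [3–6].

The worst-case risk of an estimator is
$$\sup_{X\in\mathcal X(r,M)}\frac1{mn}\mathbb E\|\hat X-X\|_F^2.$$
Let $\mathcal R_{\rm all}(r,M)$ be its infimum over all measurable functions of $Y$, and let $\mathcal R_{\rm TFI}(r,M)$ be its infimum over TFI methods.

## 3. A convex NLRR model for MRI denoising

In this section, we establish the benchmark against which TFI methods will be measured.

### 3.1. Proposed model

Let $\mu(v)$ be the mean of $P_v$. It is smooth, convex and 1-Lipschitz on $[0,\infty)$, with $\mu'(0)=0$ and $\mu''(0)=\frac12\sqrt{\pi/2}$. Extend it by $\mu(v)=\mu(0)+v$ for $v<0$. Then $\mu'(v)\ge c\min\{1,|v|\}$ for $v\ne0$.

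On any segment, the quarter nearest to the endpoint of larger modulus stays at least half that modulus away from zero. Integrating $\mu'$ over that quarter gives, for $u\in\mathbb R$ and $v\ge0$,
$$(\mu(u)-\mu(v))(u-v)\ge c\,(u-v)^2\min\{1,\max(v,|u-v|)\}.\tag{2}$$

Let $x\in[0,\infty)^N$ be an image with observation $y$. As in [13], let $R_1,\dots,R_J$ extract $m\times n$ patch matrices that together cover every pixel. With $\Phi'=\mu$ and $\lambda>0$, consider
$$\hat x=\operatorname*{argmin}_{z\in\mathbb R^N}\sum_{j=1}^J\Big[\langle\Phi(R_jz),\mathbf 1\rangle-\langle R_jy,R_jz\rangle+\lambda\|R_jz\|_*\Big].\tag{3}$$
The fidelity term is the calibrated loss [18] of the link $\mu$. The objective is strictly convex and coercive, so $\hat x$ exists and is unique.

For a single matrix, the convergent proximal gradient iteration [21] is
$$X^{k+1}=\operatorname{SVT}_\lambda\big(X^k+Y-\mu(X^k)\big),$$
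where $\operatorname{SVT}_\lambda$ soft-thresholds the singular values. Like the scheme in [12], it alternates bias correction and denoising.

### 3.2. Error bounds

**Proposition 3.** *Let $\Xi_j=R_j(y-\mu(x))$, and let $\kappa$ be the fraction of entries of $R_1x,\dots,R_Jx$ that are below 1. Put*
$$\rho=\frac1{Jmn}\sum_j\big[\lambda^2r+m(\|\Xi_j\|-\lambda)_+^2\big],\qquad\beta=\frac{\lambda}{Jmn}\sum_j\sum_{i>r}\sigma_i(R_jx).$$
*Then*
$$e^2:=\frac1{Jmn}\sum_j\|R_j(\hat x-x)\|_F^2\le C\big(\rho+\sqrt{\kappa\rho}+\beta+\kappa^{1/3}\beta^{2/3}\big).\tag{4}$$

**Proof.** Write $X_j=R_jx$, $\Delta_j=R_j(\hat x-x)$ and
$$D=\frac1{Jmn}\sum_j\langle\mu(X_j+\Delta_j)-\mu(X_j),\Delta_j\rangle.$$
Optimality in (3) gives
$$Jmn\,D\le\sum_j\big[\langle\Xi_j,\Delta_j\rangle+\lambda\|X_j\|_*-\lambda\|X_j+\Delta_j\|_*\big].$$

We use the standard decomposition from [22]. Let $\Delta_j''$ be the compression of $\Delta_j$ to the orthogonal complements of the leading $r$ left and right singular vectors of $X_j$. Then $\Delta_j'=\Delta_j-\Delta_j''$ has rank at most $2r$, and
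$$\|\Delta_j\|_*+\|X_j\|_*-\|X_j+\Delta_j\|_*\le2\|\Delta_j'\|_*+2\sum_{i>r}\sigma_i(X_j).$$
Moreover, $\|\Delta_j'\|_*\le\sqrt{2r}\|\Delta_j\|_F$ and
$$\langle\Xi_j,\Delta_j\rangle\le\lambda\|\Delta_j\|_*+\sqrt m\,(\|\Xi_j\|-\lambda)_+\|\Delta_j\|_F.$$
Hence $D\le C\sqrt\rho\,e+2\beta$.

By (2), an entry whose intensity or absolute error is at least 1 contributes at least $c$ times its squared error to $Jmn\,D$. The other entries form a fraction at most $\kappa$, and each contributes at least $c$ times its cubed absolute error. Hölder's inequality gives $e^2\le C(D+\kappa^{1/3}D^{2/3})$. Substituting the bound on $D$ and using Young's inequality proves (4). □

**Theorem 4.** *Let $1\le r\le m\le n$.*

(a) *For $1\le M\le\infty$,*
$$\tfrac1{12}\sqrt{r/m}\le\mathcal R_{\rm all}(r,M)\le C\sqrt{r/m}.$$
*Model (3) for a single matrix, with $\lambda=\sqrt m+\sqrt n$, attains the upper bound without knowing $r$ or $M$.*

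(b) *Suppose that $N\ge3$ and that each group consists of $n$ distinct translates of a fixed patch shape, selected from $y$ in any manner. For $\lambda=C\sqrt n\log^2N$, with probability at least $1-2/N$, estimate (4) holds with $\rho=C^2r\log^4N/m$.*

**Proof.** (a) Here $\beta=0$, and $\mathbb E\rho\le5r/m$ by (1). The upper bound follows from (4).

For the lower bound, split the rows into $r$ blocks of size at most $\nu=\lceil m/r\rceil$. In each column, give each block the constant value $0$ or $a=\nu^{-1/4}$, using independent fair coins. The matrix lies in $\mathcal X(r,1)$. Conditionally on all the other coins, lemma 1(b) shows that each entry has Bayes risk at least $\frac{a^2}4(1-8^{-1/2})\ge\frac1{12}\sqrt{r/m}$.

(b) We use the following consequence of [23, section 4]. Let $g\in\mathbb R^{N'}$ be standard Gaussian, and let $\Omega\subset\mathbb Z_{N'}$ be fixed with $|\Omega|\ge Cn\max\{\log^2n\log^2N',\log N\}$. With probability at least $1-1/N$, every $n$-column submatrix of $(g_{\omega-l})_{\omega\in\Omega,\,l\in\mathbb Z_{N'}}$ has norm at most $\sqrt{2|\Omega|}$.

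In the vectorized image, the patches are translates of one index set. Take $m'=\lceil C'n\log^4N\rceil$ with $C'$ large, put $N'=N+m'$, and enlarge that index set to a set $\Omega$ of size $m'$. By lemma 1(c), $y-\mu(x)$ is the average of two standard Gaussian vectors. Extend both to length $N'$ and apply the cited result to each. This gives $\|\Xi_j\|\le\lambda$ simultaneously for all possible groups. □

## 4. Risk analysis of TFI methods

Fix a TFI method, and let $\mathcal E$ be its worst-case risk over $\mathcal X(r,M)$. We first reduce the problem to one pixel. We then show that a small risk forces $\psi$ to be nearly affine, because low-rank columns can be added. Lastly, we show that a nearly affine $\psi$ fails at the noise floor, because $P_v$ is smooth and even in $v$.

### 4.1. Reduction to one pixel

An *additive statistic* is a function $S(y)=b_0+\sum_{p=1}^m\ell_p\phi(y_p)$ with deterministic coefficients.

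**Lemma 5.** *Let $\pi_1,\dots,\pi_J$ be finitely supported laws on vectors in $\mathbb R^m$ with entries between $0$ and $M$, all lying in one subspace of dimension at most $r$. Let $w_j,\epsilon_j>0$, $\sum_jw_j\le1$ and $0<\tau<1$. Suppose that, for every $j$,*
$$\mathcal E\le\tau w_j\epsilon_j^2/8,\qquad w_jn\ge C(m+\log J)/\tau^2.$$
*Then there are a row $i$ and an additive statistic $S$ such that, for every $j$,*
$$\mathbb P\big(|\psi(S(y))-x_i|\ge\epsilon_j\big)\le\tau\quad\text{when }x\sim\pi_j,\ y\sim P_x.$$

**Proof.** Form $X$ from $n_j=\lfloor w_jn\rfloor$ independent columns of each law $\pi_j$, and fill the remaining columns with zeros.

Fix $i$ and $j$. By monotonicity, $\{z:|\psi(z)-x_i|<\epsilon_j\}$ is an interval. On $n'\ge m$ sample points, the pattern of errors is therefore determined by the signs of at most $2n'$ affine functions of $(\ell,b_0)\in\mathbb R^{m+1}$. There are at most $(Cn'/m)^{m+1}$ such patterns. Thus the error events have Vapnik–Chervonenkis (VC) dimension at most $Cm$.

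The VC inequality [19, 20] states that, with probability at least $1-\gamma$, all their empirical frequencies are within $C\sqrt{(m+\log(1/\gamma))/n_j}$ of their probabilities. Take $\gamma=1/(4mJ)$. With probability at least $3/4$, the deviation is at most $\tau/2$ for all $i$, $j$ and $S$.

With probability at least $1/2$, the mean squared error of the method is at most $2\mathcal E$. Fix an outcome in both events. Choose a row $i$ with mean squared error at most $2\mathcal E$, and let $S$ use row $i$ of the realized $(L,b)$. Its empirical error frequency for law $j$ is at most $2\mathcal En/(n_j\epsilon_j^2)\le\tau/2$. □

Define the nondecreasing function $h(t)=\inf\{z:\psi(z)\ge t\}$. Then
$$|\psi(z)-v|<\epsilon\quad\Longrightarrow\quad h(v-\epsilon)\le z\le h(v+\epsilon).\tag{5}$$
Suppose that $\mathcal E<\epsilon^2$. Applying the method to constant matrices shows that $\psi$ takes a value at distance less than $\epsilon$ from every admissible intensity. Hence $h(t)$ is finite for $\epsilon\le t\le M-\epsilon$. Using the intensities $u+\epsilon$ and $u+3\epsilon$ also gives
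$$h(u)<h(u+4\epsilon)\qquad(0\le u\le M-3\epsilon).\tag{6}$$

### 4.2. A small risk forces a nearly affine inverse

Let $k\ge2$ and $q\ge1$ be integers with $k(q-1)+1\le r$. Label each row $p$ by a word $(p_1,\dots,p_k)\in\{1,\dots,q\}^k$, using each word at most $\nu$ times. Vectors of the form $x_p=\sum_lf_l(p_l)$ lie in a subspace of dimension at most $r$.

Throughout this subsection we assume, for a given $\epsilon>0$, that
$$\tau=\frac{2^{-k}}{100},\qquad\mathcal E\le\frac{\tau\epsilon^2}{16(k+1)},\qquad n\ge C^km.\tag{7}$$
Then lemma 5 applies to any $2k+2$ or fewer laws on that subspace, with equal weights and tolerance $\epsilon$.

The next lemma is a noisy version of the parity obstruction for linear threshold functions [24]. For $\omega\in\{0,1\}^k$, let $\omega^{(l)}$ denote $\omega$ with bit $l$ flipped.

**Lemma 6.** *Let $v\ge2\epsilon$, $t_1,\dots,t_k\ge0$ and $v_\omega=v+\sum_l\omega_lt_l\le M-2\epsilon$. Suppose that $d_{\rm TV}(P^\nu_{v_\omega},P^\nu_{v_{\omega^{(1)}}})\le2^{-k}$ for every $\omega$. Then there are numbers $z_\omega\in[h(v_\omega-\epsilon),h(v_\omega+\epsilon)]$ such that*
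$$\sum_\omega(-1)^{|\omega|}z_\omega=0.$$

**Proof.** Apply lemma 5 to the law of $x_p=v+\sum_lt_l\xi_{l,p_l}$, where the $\xi_{l,c}$ are independent fair bits. This gives $i$ and $S$.

Obtain $x^\omega$ from $x$ by replacing $\xi_{l,i_l}$ with $\omega_l$ for every $l$. Then $x_i^\omega=v_\omega$, and the law of $x$ is the uniform mixture of the laws of the $x^\omega$. Given the bits, we couple observations $y^\omega\sim P_{x^\omega}$ as follows.

- If the word of $p$ differs from that of $i$, choose $l$ with $p_l\ne i_l$. Then $x_p^\omega=x_p^{\omega^{(l)}}$. Use one common observation for each pair $\{\omega,\omega^{(l)}\}$.
- On the rows with the same word as $i$, use a maximal coupling for each pair $\{\omega,\omega^{(1)}\}$.

Make all these draws independently. The probability that some maximal coupling fails is at most $1/2$. The probability that $|\psi(S(y^\omega))-v_\omega|\ge\epsilon$ for some $\omega$ is at most $2^k\tau=1/100$.

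Outside these events, $\sum_\omega(-1)^{|\omega|}S(y^\omega)$ cancels row by row. Take $z_\omega=S(y^\omega)$ and use (5). □

Lemma 6 is compatible with polynomials $h$ of degree below $k$. To exclude the nonlinear ones, we use the fact that noise from bright pixels enters the estimates of dark pixels.

**Lemma 7.** *If $M=\infty$, $\nu=1$ and $\epsilon\le1/10$, then for every $t\ge0$ the function $u\mapsto h(u+t)-h(u)$ is bounded on $[\epsilon,\infty)$.*

**Proof.** Put $D=h(3\epsilon)-h(\epsilon)$ and fix $v\ge2\epsilon$. For each $u\in\{v,v+3\epsilon\}$, consider the constant column $u\mathbf 1$ and the $k$ random columns
$$x_p=2\epsilon+(u-2\epsilon)\xi_{p_l},\qquad l=1,\dots,k,$$
where $\xi_1,\dots,\xi_q$ are independent fair bits. Apply lemma 5 to these $2k+2$ laws to obtain $i$ and $S$.

Fix $u$, and let $\zeta_p=\ell_p(\phi(y_p)-\phi(y_p'))$ for independent $y,y'\sim P_u^m$. In the $l$th law, condition on $\xi_{i_l}=0$, so that $x_i=2\epsilon$. The conditional error probability is at most $2\tau$. By (5), two independent observations of the same column give values of $S$ that differ by more than $D$ with probability at most $4\tau$.

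For independent symmetric variables, Lévy's inequality [25] states that $\mathbb P(\max_p|Z_p|>D)\le2\mathbb P(|\sum_pZ_p|>D)$. Applying it given the bits yields
$$\mathbb P\Big(\max_{p:\,\xi_{p_l}=1}|\zeta_p|>D\ \Big|\ \xi_{i_l}=0\Big)\le8\tau.$$
Flipping all bits other than $\xi_{i_l}$ preserves their conditional law. Hence the maximum over all $p$ with $p_l\ne i_l$ exceeds $D$ with probability at most $16\tau$. Since the words are distinct,
$$\mathbb P\big(\max_{p\ne i}|\zeta_p|>D\big)\le16k\tau\le0.1.$$
By Fubini's theorem, there are constants $c_p^u$ such that
$$P_u^m\big(|\ell_p\phi(y_p)-c_p^u|\le D\text{ for all }p\ne i\big)\ge0.9.\tag{8}$$

We have $d_{\rm TV}(P_v,P_{v+3\epsilon})\le0.15$. For each $p\ne i$, the two intervals in (8) must therefore meet, so $|c_p^v-c_p^{v+3\epsilon}|\le2D$.

Now couple $y\sim P_v^m$ and $y'\sim P_{v+3\epsilon}^m$ so that $y_i=y_i'$ with probability at least $0.85$. With positive probability this equality holds, both events in (8) occur, and both estimates have error below $\epsilon$. Then
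$$h(v+2\epsilon)-h(v+\epsilon)\le S(y')-S(y)\le4mD.$$
The right side does not depend on $v$. Monotonicity of $h$ completes the proof. □

**Proposition 8.** *Let $Q\ge2$ be an integer and $s>0$. Under (7), in each of the following cases there is $d>0$ such that*
$$|h((l+1)s)-h(ls)-d|\le d/Q\tag{9}$$
*for the indicated integers $l$.*

(a) *$M=\infty$, $\nu=1$, $s\le2^{-k}$ and $\epsilon=2^{-k}s/Q$, for all $l\ge1$.*

(b) *$k=2$, $3s\le U:=\nu^{-1/4}/4$ and $\epsilon=s/(20Q)$, for all $l\ge1$ with $(l+2)s\le U$.*

**Proof.** For $t\ge2\epsilon$, define
$$\Delta^\pm(u)=h(u+t\pm\epsilon)-h(u\mp\epsilon).$$
Take $t_1=t$ in lemma 6 and pair the corners along the first bit. With sums over $\omega$ satisfying $\omega_1=0$, we obtain
$$\sum_{|\omega|\text{ even}}\Delta^-(v_\omega)\le\sum_{|\omega|\text{ odd}}\Delta^+(v_\omega),\qquad\sum_{|\omega|\text{ odd}}\Delta^-(v_\omega)\le\sum_{|\omega|\text{ even}}\Delta^+(v_\omega).\tag{10}$$

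(a) By lemma 1(a), (10) holds for $2\epsilon\le t\le2s$, $v\ge2\epsilon$ and all $t_2,\dots,t_k\ge0$. We use the invariant mean method from the stability theory of functional equations [26]. Since $[0,\infty)$ is a commutative semigroup, its bounded functions admit a positive, translation-invariant linear functional $\mathfrak m$ with $\mathfrak m(1)=1$.

By lemma 7, we may apply $\mathfrak m$ to $u\mapsto h(u+\epsilon+t')-h(u+\epsilon)$. The result is nonnegative and additive in $t'\ge0$. It therefore equals $\gamma t'$ for some $\gamma\ge0$.

Apply $\mathfrak m$ to (10) successively in $t_2,\dots,t_k$. Each term $\Delta^\pm(v_\omega)$ with $\omega\ne0$ becomes $\gamma(t\pm2\epsilon)$. Each sum has $2^{k-2}$ terms, so
$$\Delta^-(v)\le\gamma(t-2\epsilon)+2^k\gamma\epsilon,\qquad\Delta^+(v)\ge\gamma(t+2\epsilon)-2^k\gamma\epsilon.$$
Use $(v,t)=(ls-\epsilon,s+2\epsilon)$ in the first inequality and $(ls+\epsilon,s-2\epsilon)$ in the second. This gives (9) with $d=\gamma s$, and $d>0$ by (6).

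(b) By lemma 1(b), any two laws $P_u^\nu$ with $u\le U$ are within $1/4$ in total variation. Thus (10) gives $\Delta^-(u')\le\Delta^+(u)$ for all $u,u'\in[2\epsilon,U-t]$. In other words, inside $I=[3\epsilon,U-\epsilon]$, the increment of $h$ over any interval is at most its increment over any interval that is longer by $4\epsilon$.

Let $\gamma$ be the supremum of the increments over subintervals of $I$ of length $\epsilon$. Every subinterval of length $5\epsilon$ has increment at least $\gamma$. Hence $d:=h(2s)-h(s)\ge4Q\gamma$, and $d>0$ by (6).

Split an interval of length $s$ into one piece of length $s-4\epsilon$ and four of length $\epsilon$. This shows that increments over any two subintervals of length $s$ differ by at most $4\gamma\le d/Q$. □

### 4.3. A nearly affine inverse fails at the noise floor

The obstruction is the corner of $|v|$ at zero, as in the estimation of non-smooth functionals [27, 28]. Here an additional truncation argument is needed, because $\phi(y)$ need not have a mean.

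**Lemma 9.** *There is an absolute constant $\theta\in(0,1/12]$ with the following property. Let $K\ge2$ be even, let $0<a\le1/2$, and suppose that*
$$m(2a\sqrt K)^K\le\theta.\tag{11}$$
*Then no additive statistic satisfies $P_{ja}^m(|S-j|>\theta j)\le\theta$ for all $j=1,3,\dots,2K+1$.*

**Proof.** Suppose that $S=b_0+\sum_pf_p(y_p)$ does, where $\theta$ is sufficiently small. Write $\mathbb E_j$ for expectation at intensity $ja$. Constants in this proof do not depend on $\theta$.

First, we control the summands. Let primes denote independent copies. For $0\le\omega\le1/j$,
$$\prod_p\mathbb E_j\cos\omega(f_p-f_p')=\mathbb E_j\cos\omega(S-S')\ge1-6\theta.$$
Each factor lies in $[0,1]$, so $\sum_p\mathbb E_j[1-\cos\omega(f_p-f_p')]\le12\theta$. Average over $\omega$ and use $1-\sin z/z\ge\min(z^2,1)/7$. By Fubini's theorem, there are constants $c_{p,j}$ with
$$\sum_p\mathbb E_j\min\{(f_p-c_{p,j})^2,j^2\}\le84\theta j^2.\tag{12}$$

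The laws $P_{ja}$ and $P_{(j+2)a}$ have a common part of mass at least $1/2$. Integrating against it and using (12) for both levels gives
$$\sum_p\min\{(c_{p,j}-c_{p,j+2})^2,j^2\}\le C\theta j^2.$$
When $C\theta<1$, no term reaches $j^2$, so the minima can be removed. Moving constants into $b_0$, we may assume that $c_{p,1}=0$. The triangle inequality in $\ell^2$ then gives $\sum_pc_{p,j}^2\le C\theta j^4$. Together with (12), this yields
$$\sum_p\mathbb E_j\min\{f_p^2,j^4\}\le C\theta j^4.\tag{13}$$

Second, we construct a smooth even function close to $|v|/a$. Let $\chi_T$ denote clipping to $[-T,T]$, and put $S_j=b_0+\sum_p\chi_{j^2}(f_p)$. By (13), $S_j\ne S$ with probability at most $C\theta$, and $\operatorname{Var}S_j\le C\theta j^4$. Chebyshev's inequality gives $|\mathbb E_jS_j-j|\le C\sqrt\theta j^2$.

For $v\in\mathbb R$, define
$$G(v)=b_0+\sum_p\mathbb E\,\chi_1\Big(f_p\Big(\sqrt{(v+\eta_1)^2+\eta_2^2}\Big)\Big).$$
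This function is even. Since $|\chi_T-\chi_1|\le\chi_T^2$ for $T\ge1$, (13) gives
$$\big|G(ja)-|j|\big|\le C\sqrt\theta\,j^4\qquad(j\text{ odd},\ |j|\le2K+1).\tag{14}$$
Differentiating the Gaussian density produces a Hermite polynomial of $L^2$ norm $\sqrt{K!}$. Hence
$$\|G^{(K)}\|_\infty\le m\sqrt{K!}.\tag{15}$$

Lastly, we show that (14) and (15) are incompatible. On sequences indexed by the odd integers, let $(Zu)_j=(2u_j-u_{j-2}-u_{j+2})/4$. Both $Z$ and $I-Z$ have norm 1 on $\ell^\infty$. Let $F(z)=(z-\frac12)_+^7$, and let
$$\mathcal B(z)=\sum_{l>K/2}F(l/K)\binom Klz^l(1-z)^{K-l}$$
be its Bernstein polynomial. Put $T=\mathcal B(Z)$. Every term contains the factor $Z^{K/2}$, so (11) and (15) give
$$|(T\,G(a\,\cdot))_1|\le2^K\|Z^{K/2}G(a\,\cdot)\|_\infty\le(2a)^Km\sqrt{K!}\le\theta.\tag{16}$$

Write $(Tu)_1=\sum_{|l|\le K}\alpha_lu_{1+2l}$, where $\sum_l\alpha_le^{2{\rm i}l\vartheta}=\mathcal B(\sin^2\vartheta)$. The derivative formula for Bernstein polynomials gives $\|\mathcal B^{(s)}\|_\infty\le\|F^{(s)}\|_\infty$ on $[0,1]$ for $s\le6$. Thus $|\alpha_l|\le C(1+|l|)^{-6}$, uniformly in $K$. By (14) and (16),
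$$|(T|\cdot|)_1|\le\theta+C\sqrt\theta.$$

On the other hand, $Z|\cdot|$ equals $-1/2$ at $j=\pm1$ and vanishes elsewhere. Applying the polynomial $\mathcal B(z)/z$ of $Z$ to this sequence gives
$$-(T|\cdot|)_1=\frac1\pi\int_0^\pi\mathcal B(\sin^2\vartheta)\cot^2\vartheta\,d\vartheta\ge\frac1\pi\int_0^\pi F(\sin^2\vartheta)\cot^2\vartheta\,d\vartheta.$$
Here $\mathcal B\ge F$ because $F$ is convex. The last integral is a positive absolute constant, which is a contradiction for small $\theta$. □

From now on, fix this $\theta$ and put $Q=\lceil3/\theta\rceil$.

**Proposition 10.** *Let $K,a$ be as in lemma 9, with $(2K+1)a\le M$ and $n\ge CK^2(m+\log K)$. Put $s=a/Q$. If (9) holds with some $d>0$ for $1\le l\le4QK$, then $\mathcal E>\theta s^2/16$.*

**Proof.** Suppose not. Apply lemma 5 to the constant columns $ja\mathbf 1$, for $j=1,3,\dots,2K+1$, with $w_j=1/(2j^2)$, $\epsilon_j=js$ and $\tau=\theta$. By (5), with $P_{ja}^m$-probability at least $1-\theta$,
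$$h((Q-1)js)\le S\le h((Q+1)js).$$
Summing (9) gives $|h(ls)-h(s)+d-ld|\le ld/Q$ for $1\le l\le4QK$. This range contains $(Q\pm1)j$. Hence the additive statistic $\tilde S=(S-h(s)+d)/(Qd)$ satisfies
$$j(1-1/Q)^2\le\tilde S\le j(1+1/Q)^2$$
on the same event. Thus $|\tilde S-j|\le\theta j$, contradicting lemma 9. □

### 4.4. Sharp rates

The matching upper bounds use a truncated singular value decomposition and no knowledge of $X$ beyond $r$. Suppose that $A=X_0+W+\Xi$ with $\operatorname{rank}X_0\le r'$, and let $B$ be a best approximation of $A$ of rank at most $r'$. Then $\|B-X_0\|_F^2\le2\langle W+\Xi,B-X_0\rangle$, so
$$\|B-X_0\|_F\le2\|W\|_F+2\sqrt{2r'}\,\|\Xi\|.\tag{17}$$

**Theorem 11.** *Let $1\le r\le m\le n$.*

(a) *If $k,q\ge2$ are integers with $q^k\ge m\ge3$, $r\ge kq$ and $n\ge C^km\log^2m$, then*
$$\mathcal R_{\rm TFI}(r,\infty)\ge\frac{C^{-k}}{\log m}.$$

(b) *In all cases, $\mathcal R_{\rm TFI}(r,\infty)\le C/\log(em/r)$.*

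(c) *If $0<\alpha<1/2$, $m\ge C_\alpha$, $m^\alpha\le r\le m^{1-\alpha}$ and $n\ge C_\alpha m\log^2m$, then*
$$\frac{c_\alpha}{\log m}\le\mathcal R_{\rm TFI}(r,\infty)\le\frac{C_\alpha}{\log m},\qquad\text{whereas}\qquad\mathcal R_{\rm all}(r,\infty)\le Cm^{-\alpha/2}.$$

**Proof.** (a) Label the rows by distinct words. Let $K$ be the least even integer not below $\log_2(m/\theta)$, and put
$$a=\frac{2^{-k}}{4\sqrt K},\qquad s=\frac aQ,\qquad\epsilon=\frac{2^{-k}s}Q.$$
Then (11) holds, as do the conditions on $n$ in (7) and proposition 10.

If the risk condition in (7) fails, then $\mathcal E>\tau\epsilon^2/(16(k+1))$. If it holds, then propositions 8(a) and 10 give $\mathcal E>\theta s^2/16$. Both quantities are at least $C^{-k}/\log m$.

(b) We use a deconvolution kernel, as in [29]. Fix a real radial Schwartz function $\varrho$ on $\mathbb R^2$, with integral 1 and Fourier transform supported in the unit disc. For $\Lambda\ge1$, define $\varkappa$ and $\phi$ by
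$$\hat\varkappa(\omega)=\hat\varrho(\omega/\Lambda)e^{|\omega|^2/2},\qquad\phi(|z|)=\int_{\mathbb R^2}|z-z'|\varkappa(z')\,dz'.$$
The Lipschitz constant of $\phi$ is at most $\|\varkappa\|_{L^1}\le C\|\hat\varkappa\|_{H^2}\le Ce^{\Lambda^2}$. For $y\sim P_v$, uniformly in $v\ge0$,
$$\mathbb E\phi(y)=\int|(v,0)-z/\Lambda|\varrho(z)\,dz=v+O(1/\Lambda).$$

Truncate $\phi(Y)$ to rank $r$, and let $\psi$ be the identity. By (1) and (17), the risk is at most $C\Lambda^{-2}+Ce^{2\Lambda^2}r/m$. Choose $\Lambda^2=1+\frac14\log(m/r)$.

(c) Use (a) with $k=\lceil2/\alpha\rceil$ and $q=\lceil m^{1/k}\rceil$, together with (b) and theorem 4(a). □

Polynomial rates are already lost at much smaller ranks. Suppose that $r/\log m\to\infty$ and $n\ge m^2$. For any large fixed $q$, part (a) eventually applies with $k=\lceil\log m/\log q\rceil$. Hence $\mathcal R_{\rm TFI}(r,\infty)=m^{-o(1)}$.

The next theorem shows that a gap remains when no pixel is bright.

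**Theorem 12.** *Let $1\le M<\infty$ and $0<\alpha<1/2$. If $m\ge C_\alpha$, $1\le r\le m^{1/2-\alpha}$ and $n\ge C_\alpha m$, then*
$$c_\alpha\frac r{\sqrt m}\le\mathcal R_{\rm TFI}(r,M)\le CM\frac r{\sqrt m}.$$

**Proof.** For the lower bound, take $k=2$, $q=\lceil r/2\rceil$ and $\nu=\lceil m/q^2\rceil$. Then $m^{2\alpha}\le\nu\le8m/r^2$. Let $K$ be the least even integer not below $4/\alpha$, and put
$$U=\frac{\nu^{-1/4}}4,\qquad a=\frac U{5K},\qquad s=\frac aQ,\qquad\epsilon=\frac s{20Q}.$$
Since $2a\sqrt K\le m^{-\alpha/2}$, condition (11) holds for large $m$. Also $(4QK+2)s\le U$.

Either the risk condition in (7) fails, or propositions 8(b) and 10 apply. In both cases $\mathcal E\ge cs^2\ge c_\alpha r/\sqrt m$.

For the upper bound, take $\phi(y)=y^2-2$ and $\psi(z)=\sqrt{z_+}$. Then $\phi(Y)=X\circ X+\Xi$, where the entrywise square $X\circ X$ has rank at most $r^2$. The entries of $\Xi$ are independent and centred, with $L^4$ norms at most $CM$. For such matrices, Latała's theorem [30] gives $\mathbb E\|\Xi\|\le CM\sqrt n$.

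Let $B$ be the truncation of $\phi(Y)$ to rank $r^2$. Since $(\sqrt{z_+}-v)^2\le|z-v^2|$ for $v\ge0$, (17) gives
$$\frac1{mn}\mathbb E\|\psi(B)-X\|_F^2\le\frac{\mathbb E\|B-X\circ X\|_F}{\sqrt{mn}}\le CM\frac r{\sqrt m}.\qquad\square$$

## 5. Rician noise removal via a fixed VST

Section 4 needs more columns than rows, because an arbitrary oracle filter can interpolate square data. For a fixed VST and singular value shrinkage, we can also treat square matrices.

The Rician variance tends to 1 at high intensity, so a VST is designed to be asymptotically linear. We assume only that $\phi$ is Lipschitz and that $\phi(y)/y\to1$ as $y\to\infty$. Put $g(v)=\int\phi\,dP_v$. An *exact unbiased inverse* is a nondecreasing $\psi$ with $\psi(g(v))=v$ for all $v\ge0$.

**Theorem 13.** *Fix such $\phi$ and $\psi$, an integer $k\ge2$, and $0<M_1<M_2$. For $m=n=q^k$, with $q$ a power of two, there are matrices $X$ of rank at most $kq$ and with entries in $[M_1,M_2]$ that have the following property. Let $\phi(Y)=U\Sigma V^{\rm T}$ and $B=U\Sigma'V^{\rm T}$, where $\Sigma'$ is any diagonal matrix, depending measurably on $(Y,X)$, with $\|\Sigma'\|_F\le\|\Sigma\|_F$. Then*
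$$\liminf_{q\to\infty}m^{-2}\,\mathbb E\|\psi(B)-X\|_F^2>0.$$

On the same matrices, the risk of model (3) tends to zero by theorem 4(a).

**Proof.** Constants may now depend on the fixed objects. First, we construct $X$. The function $g$ extends to an even real-analytic function with $g(v)/|v|\to1$, so it is not a polynomial. Choose $v$ and $t>0$ such that $[v-kt,v+kt]\subset[M_1,M_2]$ and $g^{(k)}$ has no zero on that interval.

Let $W$ be a $q\times q$ Hadamard matrix. Index the rows and columns by words, and put
$$X_{p,p'}=v+t\sum_{l=1}^kW_{p_l,p_l'}.$$
This matrix has rank at most $kq$. The multilinear expansion of $g(v+t\sum_lw_l)$ in $w\in\{\pm1\}^k$ gives
$$g(X)=G_0+\gamma H,\qquad H=W^{\otimes k},\qquad\operatorname{rank}G_0\le2^kq^{k-1}=o(m).$$
Here $\gamma=t^kg^{(k)}(v')\ne0$ for some $v'$ in the chosen interval, and $HH^{\rm T}=H^{\rm T}H=mI$.

Second, we construct a matrix orthogonal to every possible $B$. Write $A=\phi(Y)=g(X)+\Xi$. The entries of $\Xi$ are independent, centred and uniformly sub-Gaussian. Their variances are bounded below, since $X$ takes at most $k+1$ fixed values and $\phi$ is continuous and non-constant.

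Let $\Pi$ project onto the orthogonal complement of the range of $G_0$, and set
$$\Gamma=\frac{H\Xi^{\rm T}-\Xi H^{\rm T}}m,\qquad T=\Pi\Gamma\Pi A,\qquad T_0=\Gamma(\gamma H+\Xi).$$
Since $BA^{\rm T}$ is symmetric and $\Pi\Gamma\Pi$ is antisymmetric, $\langle B,T\rangle=0$. Also $\langle G_0,T\rangle=0$.

By (1), $\|\Gamma\|=O_{\mathbb P}(1)$. The matrix $T-T_0=(\Pi\Gamma\Pi-\Gamma)(\gamma H+\Xi)$ has rank $o(m)$ and norm $O_{\mathbb P}(\sqrt m)$, so $\|T-T_0\|_F=o_{\mathbb P}(m)$. Since $\langle H,T_0\rangle=\langle H\Xi^{\rm T},\Gamma\rangle=\frac m2\|\Gamma\|_F^2$, we obtain
$$\langle g(X)-B,T\rangle=\frac{\gamma m}2\|\Gamma\|_F^2+o_{\mathbb P}(m^2).\tag{18}$$

Each off-diagonal entry of $\Gamma$ has variance at least $c/m$ and $L^4$ norm at most $C/\sqrt m$. Thus $\|\Gamma\|_F^2/m$ is bounded in $L^2$ and has mean bounded below. It cannot tend to zero in probability along any subsequence.

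Lastly, suppose that the risk tends to zero along a subsequence. In
$$mT_0=\gamma H\Xi^{\rm T}H-\gamma m\Xi+H\Xi^{\rm T}\Xi-\Xi H^{\rm T}\Xi,$$
each entry of each term is a linear or quadratic form in the entries of $\Xi$. Its mean and the Euclidean norm of its coefficients are $O(m)$. The sub-Gaussian Khintchine and Hanson–Wright inequalities [20] bound its $L^4$ norm by $Cm$. Hence the entries of $T_0$ have bounded fourth moments.

For $\epsilon<M_1$ and $u\ge M_1$, the inequality $|\psi(z)-u|<\epsilon$ implies $g(u-\epsilon)<z<g(u+\epsilon)$. Since $g$ is Lipschitz, for every $\epsilon>0$ the set $\mathcal S$ of entries where $|B-g(X)|>\epsilon$ has size $o_{\mathbb P}(m^2)$. Also $\|B-g(X)\|_F=O_{\mathbb P}(m)$. With entrywise norms, Hölder's inequality gives
$$|\langle g(X)-B,T_0\rangle|\le\epsilon\|T_0\|_{\ell^1}+\|B-g(X)\|_F\|T_0\|_{\ell^4}|\mathcal S|^{1/4}=\epsilon\,O_{\mathbb P}(m^2)+o_{\mathbb P}(m^2).$$
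As $\epsilon$ is arbitrary, the left side of (18) is $o_{\mathbb P}(m^2)$. This forces $\|\Gamma\|_F^2/m\to0$ in probability, a contradiction. □

## 6. Conclusion

We have shown that separating the transforms from the filter has a cost in low-rank Rician denoising that no choice of TFI method removes. Under the rank and shape conditions of theorem 11(c), the best such method converges only logarithmically, while a convex model attains the polynomial minimax rate. Under the bounded-intensity conditions of theorem 12, the loss is a factor of order $\sqrt r$. This proves, for the class in definition 2, the limitation suggested in [13].

The results concern worst-case errors at a known noise level, and they do not quantify the gap on a particular image. They do not cover coefficientwise thresholding or the statistical accuracy of the log-det model in [13]. For nearly square matrices, the optimal rate of singular value shrinkage with size-dependent transforms remains open.
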